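# Achievable Error Distributions of Linear Sketches for Frequency Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Count-Min and Count-Sketch estimate the frequencies of $n$ items from a small linear sketch. Aamand, Indyk and Vakilian showed that on Zipfian data their expected error is smallest with a constant number of hash functions, whereas the usual high-probability guarantees call for $\Theta(\log n)$. This raises two questions: can another sketch avoid the conflict, and which error distributions can a sketch of a given size have at all?

We answer both for linear sketches, up to constant factors. Fix any positive nonincreasing bounds $\sqrt k\,\sigma_k$ on the $\ell_2$ norm of the input without its $k$ largest entries. Fix also a nonincreasing bound $\delta(\varepsilon)$ on the probability that a query errs by more than $\varepsilon$. We prove that the optimal number of real-valued counters is, up to an absolute constant, the least sum of positive integers $k_1+\dots+k_r$ such that
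$$\prod_{\ell=1}^r\left(1+\frac{\varepsilon^2}{\sigma_{k_\ell}^2}\right)\ge\frac1{\delta(\varepsilon)}\qquad\text{for all }\varepsilon>0 .$$
The decoder may know the $\sigma_k$. All our lower bounds assume that the prescribed failure probabilities lie between $n^{-1/2}$ and a small constant, and that the bound itself is $O(\sqrt n)$. They hold even for nonnegative inputs.

For frequencies within a constant factor of Zipf's law with exponent $\alpha>1/2$, and requirements on errors $\varepsilon\le1$, the optimal size is $\Theta_\alpha\big(\sum_j\log(1/\delta(j^{-\alpha}))\big)$. The conflict is therefore inherent. In particular, providing at once the tail guarantees of all $B$-counter Count-Sketches with at most $R$ hash functions takes $\Theta(B\log R)$ counters.

## 1 Introduction

Frequency estimation is one of the basic tasks of stream processing. A stream of updates defines a vector $f\in\mathbb R^n$, and we must maintain a small summary that returns an estimate $\tilde f_i$ of any requested entry. The standard solutions, Count-Min [CM05] and Count-Sketch [CCF02], are *linear*: they store $Af$ for a random matrix $A$. This lets them process deletions and merge the summaries of different streams.

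Both algorithms divide their $B$ counters among $r$ hash functions, and their analyses usually take $r=\Theta(\log n)$. Motivated by the learned sketches of [HIKV19], Aamand, Indyk and Vakilian [AIV19] studied the expected error on the Zipfian input $f_j=1/j$. For Count-Sketch with $r\ge3$ they showed that it lies between $\Omega(\sqrt r/(B\log r))$ and $O(\sqrt r/B)$. Thus more hash functions make large errors rarer, but they increase the expected error.

That analysis concerns two algorithms, one family of inputs and one statistic of the error. It does not say whether a different sketch could be optimal at every confidence level, or what the best sketch is for data with a different skew.

### 1.1 Our results

We describe the skew by a *profile*, which is a positive nonincreasing sequence $\tau=(\tau_k)_{k\ge1}$. Let $f^{(k)}$ be $f$ with its $k$ entries of largest magnitude set to zero, and put
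$$\mathcal C(\tau)=\{f\in\mathbb R^n:\|f^{(k)}\|_2\le\tau_k\text{ for all }k\ge1\},\qquad \sigma_k=\tau_k/\sqrt k .$$

We describe the desired error distribution by a *target*. This is a nonincreasing function $\delta:(0,\infty)\to[n^{-1/2},\delta_0]\cup\{1\}$ that is not identically $1$. Here $\delta_0\le1/e$ is an absolute constant, and the value $1$ means that nothing is required. A sketch *meets* $\delta$ on a set of inputs if $\Pr[|\tilde f_i-f_i|>\varepsilon]\le\delta(\varepsilon)$ for all $f$ in the set, all $i$ and all $\varepsilon>0$. Define
$$\operatorname{cost}(\tau,\delta)=\min\Big\{k_1+\dots+k_r:\ \sum_{\ell=1}^r\log\Big(1+\frac{\varepsilon^2}{\sigma_{k_\ell}^2}\Big)\ge\log\frac1{\delta(\varepsilon)}\ \text{ for all }\varepsilon>0\Big\},\tag{1}$$
where the minimum is over finite lists of positive integers. We show the following.

- For every profile and every target, $O(\operatorname{cost}(\tau,\delta))$ counters suffice to meet $\delta$ on $\mathcal C(\tau)$, with a decoder that knows $\tau$. Every linear sketch needs $\Omega(\min\{\operatorname{cost}(\tau,\delta),\sqrt n\})$ counters, even if it is designed for $\tau$ and $\delta$ and only receives nonnegative inputs.
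- For Zipfian inputs, and for the classical tail guarantee, the optimum is an explicit sum. It is attained by several ordinary Count-Sketches of different shapes, with a decoder that knows nothing about the input.

| Inputs | Requirement | Optimal number of counters | Reference |
|---|---|---|---|
| $\mathcal C(\tau)$ | any target | $\Theta(\operatorname{cost}(\tau,\delta))$ | Theorems 3.1, 4.1 |
| $\mathbb R^n$ | error $\lVert f^{(k)}\rVert_2/\sqrt k$ with probability $1-\delta_k$, for each $k\le k_{\max}$ | $\Theta\big(\sum_k\log\frac1{\delta_k}\big)$ | Theorem 5.1 |
| Zipfian up to a constant factor, $\alpha>\frac12$ | any target that is constant for $\varepsilon\ge1$ | $\Theta_\alpha\big(\sum_j\log\frac1{\delta(j^{-\alpha})}\big)$ | Theorem 5.2 |
| $\mathcal C(\tau)$ | error $\varepsilon$ with probability $1-p$ | $\Theta\big(\min_k k\big\lceil\frac{\log(1/p)}{\log(1+\varepsilon^2/\sigma_k^2)}\big\rceil\big)$ | Corollary 5.3 |

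*Table 1: Our bounds. Prescribed failure probabilities lie in $[n^{-1/2},\delta_0]$, the $\delta_k$ are nondecreasing, and each lower bound applies when it is $O(\sqrt n)$.*

As an example, take $\alpha=1$ and consider errors $t/B$, for $t$ from a large constant up to $B$. With $O(B)$ counters, such an error can be given probability at most $\max\{e^{-t/\log^2t},n^{-1/2}\}$ for all $t$ at once. The stronger bound $\max\{e^{-t},n^{-1/2}\}$ also costs $O(B)$ counters for any single $t$. For all $t$ at once, however, it costs $\Theta(B\log\min\{B,\log n\})$, provided this is $O(\sqrt n)$.

We count real-valued counters and assume fully random hashing. Our constants are large, and an update to the general sketch changes all of its counters. Our guarantees are per item. The upper bounds therefore hold under any query distribution, while the lower bounds concern the worst item.

### 1.2 Related work

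The closest work is by Minton and Price [MP14]. They show that Count-Sketch with $O(k)$ buckets per row has sub-Gaussian error up to the scale $\|f^{(k)}\|_2/\sqrt k$. They also prove a matching lower bound for linear sketches, using the channel capacity method of Price and Woodruff [PW11]. That bound treats one $k$ and one confidence level at a time, on an input chosen for them. Ours applies to a prescribed profile and shows how the costs of different confidence levels add up. Very small failure probabilities are studied in [GNP+13, LNW17]. Larsen, Pagh and Tětek [LPT21] bound the moments of the Count-Sketch error in terms of $\|f\|_1$ and $\|f\|_2$.

For the frequency-weighted error on Zipfian data, [ACN+23] improve on Count-Sketch by rounding small estimates to zero, and [SB26] sharpen their analysis. Our lower bounds do not address that objective.

Price [Pri11] removes the influence of $k$ large entries with $O(k)$ counters when the decoder is told their positions. Prony's method finds the positions itself, but stability results for methods of this kind typically assume well-separated nodes [Moi15].

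### 1.3 Our techniques

**Lower bound.** The main idea is to compare adding items with rescaling the input. We place Poisson numbers of items at magnitudes proportional to $1,2,4,\dots$, with means that do not increase with the magnitude. For such a vector $Y$ there is an independent vector $X$ such that $X+Y$ is distributed as $2Y$, apart from the lowest level. Doubling a vector in $\mathbb R^B$ raises its entropy by $B\log2$. The sketch of $X+Y$ therefore holds only $O(B)$ bits about $X$, however many levels there are.

On the other hand, a sketch that meets $\delta$ reveals about $\log(1/\delta(\varepsilon))$ bits of the name of each item of $X$ of size $3\varepsilon$. This gives one inequality for each choice of the Poisson means. These inequalities turn out to form the dual of the linear relaxation of (1).

Geometrically scaled layers were used for sparse recovery lower bounds in [DIPW10], and Fano's inequality in [PW11]. Our entropy comparisons are of the sumset type [KM14], and the resulting inequality resembles the area theorem of coding theory [AKtB04].

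**Upper bound.** Each term $k$ in (1) becomes a block of $O(k)$ counters. A block hashes the items to the unit circle and stores low Fourier coefficients. It is decoded by a variant of Capon's estimator [Cap69]. The error is small whenever some bounded polynomial equals $1$ at the queried item and vanishes at the $k$ heaviest ones. We build this polynomial from a product of kernels in the style of Ingham [Ing34]. The blocks are then combined through confidence intervals, an idea taken from Lepski's method [Lep90] and from [DLLO16].

### 1.4 Structure of the paper

Section 2 fixes the model. Sections 3 and 4 prove the general lower and upper bounds. Section 5 treats the tail guarantee, Zipfians and the expected error. Appendix A lists the standard facts that we use.

## 2 Preliminaries

Logarithms are natural, $\iota=\sqrt{-1}$, and $e_j$ is the $j$-th unit vector. Implicit constants are absolute unless they carry a subscript.

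**Linear sketches.** A linear sketch with $B\ge1$ counters consists of a random seed $\omega$, a matrix $A\in\mathbb R^{B\times n}$ determined by $\omega$, and a measurable decoder that computes $\tilde f_i$ from $(\omega,i,Af)$. The input is chosen independently of $\omega$.

**Count-Sketch.** A row of width $w$ gives each item a random bucket in $[w]$ and a random sign. Each bucket stores the signed sum of its frequencies. The row estimates $f_i$ by the bucket of $i$ times the sign of $i$, so its error is symmetric about zero.

For $w=32k$ the error exceeds $\|f^{(k)}\|_2/\sqrt k$ in magnitude with probability at most $1/16$. Indeed, a collision with one of the $k$ largest entries has probability at most $1/32$, and Chebyshev's inequality gives another $1/32$ for the remaining entries.

**Zipfian inputs.** We call $f$ *$\alpha$-Zipfian* if its $j$-th largest entry lies in $[j^{-\alpha},C_\alpha j^{-\alpha}]$ for every $j\in[n]$, where $C_\alpha=7\cdot6^\alpha$. Some slack is needed for a lower bound, because one real counter distinguishes the members of any finite set of inputs.

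**Combining confidence levels.** Both of our algorithms end with the following step.

**Lemma 2.1.** *Let $\theta\in\mathbb R$, and let $I_0,I_1,\dots$ be finitely many random closed intervals. Suppose that $\theta\in I_a\subseteq[\theta-\varepsilon_a,\theta+\varepsilon_a]$ with probability at least $1-\exp(-2^{a+2})$, for each $a$. Start at $0$, move to the nearest point of $I_0$, then to the nearest point of $I_1$, and so on. The final point $\tilde\theta$ satisfies $\Pr[|\tilde\theta-\theta|>\varepsilon_a]\le\exp(-2^{a+1})$ for each $a$.*

*Proof.* The stated events hold for all $b\ge a$, except with probability $\sum_{b\ge a}\exp(-2^{b+2})\le\exp(-2^{a+1})$. In that case the point is within $\varepsilon_a$ of $\theta$ after step $a$. Projecting onto an interval that contains $\theta$ cannot increase the distance to $\theta$. ∎

## 3 A Lower Bound for All Linear Sketches

**Theorem 3.1.** *Let $\tau$ be a profile and $\delta$ a target. A linear sketch that meets $\delta$ on the nonnegative vectors of $\mathcal C(\tau)$ has $\Omega(\min\{\operatorname{cost}(\tau,\delta),\sqrt n\})$ counters.*

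The theorem follows by duality from the next lemma.

**Lemma 3.2.** *Consider a linear sketch with $B$ counters. Let $K$ be the power of two in $[128B,256B)$, and assume $n\ge100K^2$. For $u=0,\dots,U$ let $\varepsilon_u=2^u\sigma_K$ and $p_u\in[n^{-1/2},1]$. Suppose that $\Pr[|\tilde f_i-f_i|>\varepsilon_u]\le p_u$ for all $u$, all $i$ and all nonnegative $f\in\mathcal C(\tau)$ with $\|f\|_\infty\le3\varepsilon_U$. If $w_0,\dots,w_U\ge0$ satisfy*
$$\sum_u w_u\log\Big(1+\frac{\varepsilon_u^2}{\sigma_k^2}\Big)\le k\qquad\text{for all }k\in[K],\tag{2}$$
*then $\sum_uw_u\log(1/p_u)\le C_1B$, where $C_1$ is an absolute constant.*

We prove the lemma in the next two subsections. By scaling we may assume there that $\sigma_K=1$. Then $\varepsilon_u=2^u$, and $\sigma_k^2\ge K/k$ for $k\le K$ because $\tau$ is nonincreasing.

### 3.1 The hard input

A *Poisson vector with intensities $(\mu_u)_{u=0}^U$* is generated as follows. Independently for each level $u$, create a $\mathrm{Poisson}(\mu_u)$ number of tokens of value $3\cdot2^u$. Place each token at an independent uniform position in $[n]$, and add the values at each position.

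Put $\gamma=e^{-8}/14$ and $\lambda_u=\gamma\sum_{v\ge u}w_v$, with $\lambda_{U+1}=0$. Let $X$ and $Y$ be independent Poisson vectors with intensities $(\gamma w_u)$ and $(\lambda_{u+1})$. Then $Z=X+Y$ has intensities $(\lambda_u)$. Doubling $Y$ moves each of its tokens up one level, so
$$X+Y\ \overset{d}{=}\ 2Y+D,\tag{3}$$
where $D$ is an independent Poisson vector with intensity $\lambda_0$ at level $0$ and no other tokens.

Let $M=K/2$. Draw positions $P_1,\dots,P_M,J$ uniformly from $[n]$, and draw $\xi$ uniformly from $[0,1]^M$, all independently. The hard input for level $u$ is
$$f=Z+\sum_{j=1}^M\xi_je_{P_j}+3\cdot2^ue_J.\tag{4}$$

**Claim 3.3.** *We have $\lambda_0\le K$. With probability at least $0.94$, the vector (4) lies in $\mathcal C(\tau)$, has at most $K$ nonzero entries, and satisfies $f_J=3\varepsilon_u$ and $\|f\|_\infty\le3\varepsilon_U$.*

*Proof.* For $k\le K$, let $S_k$ be the sum of $\min\{1,x^2/\sigma_k^2\}$ over the values $x$ of the tokens of $Z$. For $y\ge0$,
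$$\min\{1,9y\}\le\frac{10y}{1+y}\le14\log\frac{1+y}{1+y/4}.$$
Telescoping and then applying (2), we get
$$\mathbb E[S_k]=\gamma\sum_vw_v\sum_{u'=0}^{v}\min\Big\{1,\frac{9\cdot4^{u'}}{\sigma_k^2}\Big\}\le14\gamma\sum_vw_v\log\Big(1+\frac{4^v}{\sigma_k^2}\Big)\le e^{-8}k .$$
Since $S_K$ is the total number of tokens, $\lambda_0\le\mathbb E[S_K]\le K$.

Each $S_k$ is a Poisson sum of terms in $[0,1]$. Hence $\mathbb E[e^{8S_k}]\le\exp(e^8\mathbb E[S_k])\le e^k$, and $\Pr[S_k\ge k/2]\le e^{-3k}$. So $S_k<k/2$ for all $k\le K$, except with probability $0.053$. In that case (4) uses at most $K$ positions, and they are distinct except with probability $K^2/(2n)\le0.005$.

Suppose both events hold. Only membership in $\mathcal C(\tau)$ remains to be checked. For $k\le K$,
$$\sum_{j\ne J}\min\{1,f_j^2/\sigma_k^2\}<k/2+M/\sigma_k^2\le k .$$
So at most $k-1$ entries other than $f_J$ are at least $\sigma_k$. Deleting these and $f_J$ leaves squared norm at most $k\sigma_k^2=\tau_k^2$. For $k>K$ we have $f^{(k)}=0$. ∎

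The middle term of (4) serves as continuous noise, but it masks only some columns of $A$. Let $\Gamma=(\omega,P_1,\dots,P_M)$, and let $A_0$ be the matrix with columns $Ae_{P_1},\dots,Ae_{P_M}$. Call $j\in[n]$ *good* if $Ae_j=A_0c_j$ for some $c_j\in\mathbb R^M$ with $\|c_j\|_2\le1$. For bad $j$ put $c_j=0$. The good set and the vectors $c_j$, chosen of least norm, depend only on $\Gamma$.

**Claim 3.4.** $\Pr[J\text{ is bad}]\le1/32$.

*Proof.* Let $\Pi$ be the orthogonal projector onto the kernel of the $B\times(M+1)$ matrix $[A_0\ \ Ae_J]$. Then $\sum_j(1-\Pi_{jj})\le B$, so at most $2B$ diagonal entries are below $1/2$.

If $\Pi_{jj}\ge1/2$, then $\Pi e_j/\Pi_{jj}$ is a kernel vector with $j$-th entry $1$ and squared norm $1/\Pi_{jj}\le2$. Column $j$ is then a combination of the other columns with coefficient norm at most $1$. The $M+1$ columns are exchangeable, so $\Pr[J\text{ is bad}]\le2B/(M+1)\le1/32$. ∎

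### 3.2 Two bounds on the information

Let $\bar A$ be $A$ with its bad columns set to zero. Define
$$N=A_0\xi,\qquad V=\bar AZ+N,\qquad V_u=V+3\cdot2^u\bar Ae_J,\qquad \mathcal I_u=I(J;V_u\mid\Gamma).$$

**Claim 3.5.** $\sum_u\gamma w_u\,\mathcal I_u=O(B)$.

*Proof.* Fix $\Gamma$. Let $h$ denote differential entropy on the range of $A_0$, which has dimension $d\le B$. If $d=0$, all the information terms below vanish. Otherwise $N$ has a bounded density on this range and all our vectors have finite variance, so the entropies are finite.

Let $\beta$ be uniform on $\{0,1\}^M$ and independent of everything else. Then $\xi+\beta$ is distributed as $2\xi$, and therefore
$$h(2\bar AY+N)\le h(2\bar AY+N+A_0\beta)=h\big(2(\bar AY+N)\big)=h(\bar AY+N)+d\log2.\tag{5}$$

Next let $c=\sum_jD_jc_j\in\mathbb R^M$, so that $\bar AD=A_0c$. The variances of the coordinates of $c$ sum to at most $9\lambda_0\le18M$. By (3) and data processing,
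$$h(V)-h(2\bar AY+N)=I\big(c\,;\,2\bar AY+A_0(c+\xi)\big)\le I(c;c+\xi).$$
Since $h(\xi)=0$, the last term is the entropy of $c+\xi$ in $\mathbb R^M$. This is at most $\frac M2\log(2\pi e\cdot19)=O(B)$.

Let $\mathcal X$ be the list of the levels and positions of the tokens of $X$. For fixed $\Gamma$ we have $I(\mathcal X;V)=h(V)-h(\bar AY+N)$. Adding (5) to the bound just obtained and averaging over $\Gamma$ gives
$$I(\mathcal X;V\mid\Gamma)=O(B).\tag{6}$$

It remains to divide this information among the tokens. Let $\nu=(\nu_u)$ count the tokens of $X$ at each level. Given $\nu$ and $\Gamma$, their positions are independent. For fixed counts $\nu$, let $g_u(\nu)$ be the mutual information, given $\Gamma$, between $V$ and the position of one specified level-$u$ token of $X$. By the chain rule and superadditivity,
$$I(\mathcal X;V\mid\Gamma)\ge\sum_u\mathbb E[\nu_ug_u(\nu)]=\sum_u\gamma w_u\,\mathbb E[g_u(\nu+e_u)].$$
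The equality is the Poisson identity of Appendix A.

Adding one level-$u$ token at position $J$ turns $V$ into $V_u$. Hence $\mathbb E[g_u(\nu+e_u)]=I(J;V_u\mid\Gamma,\nu)$. This is at least $\mathcal I_u$, because $J$ is independent of $(\Gamma,\nu)$. The claim now follows from (6). ∎

**Claim 3.6.** $\mathcal I_u\ge\frac12\log(1/p_u)-3$.

*Proof.* We may assume $p_u<1/40$, since otherwise the right side is negative. Let $Z'$ be the restriction of $Z$ to the bad positions. The coordinates of a Poisson vector are independent. So, given $\Gamma$, the vector $Z'$ is independent of $(J,V_u)$, and
$$H(J\mid\Gamma,V_u,Z')=\log n-\mathcal I_u .$$

Run the decoder on $V_u+AZ'$, and let $S$ be the set of items whose estimate exceeds $\varepsilon_u$. Let $S'$ be the set obtained in the same way from $Af$, with $f$ as in (4). If $J$ is good, then $V_u+AZ'=Af$ and so $S=S'$.

The pair $(f,J)$ is independent of $\omega$. Fix a value of it with the properties in Claim 3.3. Then $\Pr[J\notin S']\le p_u$. Each zero entry of $f$ enters $S'$ with probability at most $p_u$, so $\mathbb E|S'|\le K+p_un\le2p_un$. By Markov's inequality and a union bound,
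$$\Pr\big[J\in S\text{ and }|S|\le40p_un\big]\ge0.94-\tfrac1{32}-\tfrac1{40}-\tfrac1{20}\ge\tfrac12 .$$
The set $S$ is a function of $(\Gamma,V_u,Z')$. Conditioning on whether the last event occurs gives
$$H(J\mid\Gamma,V_u,Z')\le\log2+\tfrac12\log(40p_un)+\tfrac12\log n,$$
and the claim follows. ∎

*Proof of Lemma 3.2.* By Claims 3.5 and 3.6, $\frac\gamma2\sum_uw_u\log(1/p_u)\le O(B)+3\lambda_0$. By Claim 3.3, $\lambda_0\le K=O(B)$. ∎

### 3.3 From weights to a partition of the counters

The single weight $w_0=K$ satisfies (2), because $K\sigma_K^2/\sigma_k^2\le k$. Lemma 3.2 therefore forces $\log(1/p_0)\le C_1/128$. We now fix the constant in the definition of a target as $\delta_0=\exp(-1-C_1/128)$. Under the hypotheses of the lemma we then always have
$$p_0>\delta_0.\tag{7}$$

*Proof of Theorem 3.1.* If $n<100K^2$, then $B=\Omega(\sqrt n)$ and we are done. Otherwise choose $U$ with $4^U\ge\sqrt n$, and apply Lemma 3.2 with $p_u=\delta(\varepsilon_u)$. Write $L(\varepsilon)=\log(1/\delta(\varepsilon))$, and consider the linear program
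$$\text{minimize }\sum_{k=1}^Kk\,r_k\quad\text{subject to}\quad r\ge0,\quad\sum_{k=1}^Kr_k\log\Big(1+\frac{\varepsilon_u^2}{\sigma_k^2}\Big)\ge L(\varepsilon_u)\quad(0\le u\le U).$$
It is feasible, and its dual maximizes $\sum_uw_uL(\varepsilon_u)$ over $w\ge0$ subject to (2). By Lemma 3.2 and strong duality, it has a solution of value $O(B)$.

Move each weight $r_k$ to the least power of two that is at least $k$. This preserves feasibility and at most doubles the value. Then round the weights up to integers, which adds at most $2K$. Form a list with $4r_k$ copies of each $k$ and one more copy of $K$. Its sum is $O(B)$. We check that it is feasible for (1).

- For $\varepsilon\le\varepsilon_0$ nothing is required, since (7) gives $\delta(\varepsilon_0)=1$.
- For $\varepsilon_{u-1}<\varepsilon\le\varepsilon_u$, use $L(\varepsilon)\le L(\varepsilon_u)$ and $\log(1+4y)\le4\log(1+y)$.
- For $\varepsilon>\varepsilon_U$, the extra copy of $K$ contributes at least $\log(1+4^U)\ge\frac12\log n\ge L(\varepsilon)$.

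Hence $\operatorname{cost}(\tau,\delta)=O(B)$. ∎

## 4 A Matching Sketch

**Theorem 4.1.** *Let $\tau$ be a profile and $\delta$ a target with $\operatorname{cost}(\tau,\delta)<\infty$. There is a linear sketch with $O(\operatorname{cost}(\tau,\delta))$ counters that meets $\delta$ on $\mathcal C(\tau)$. Its decoder depends on $\tau$.*

### 4.1 One block

We first show that a bounded polynomial of degree $O(k)$ can vanish at $k$ random points of the unit circle and still equal $1$ at a given point.

**Lemma 4.2.** *Let $k,t$ be positive integers, and let $(z_j)$ be at most $k$ independent uniform points of the unit circle. With probability $1-O(e^{-t/100})$, there is a polynomial $q$ of degree at most $13k$ with $q(1)=1$, $q(z_j)=0$ for all $j$, and $\max_{|z|=1}|q(z)|\le2e^{2t}$.*

*Proof.* Let $P(z)=\prod_j(z-z_j)/(1-z_j)$. Fix $z$ on the circle, and put $\rho=|z-1|$ and $W=\log(|z-z_j|/|1-z_j|)$. The reflection $z_j\mapsto z\bar z_j$ shows that $W$ is symmetric.

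If $W>y>0$, then $|1-z_j|<\rho/(e^y-1)$. Since $\Pr[|1-z_j|<a]\le a/2$, we get $\Pr[|W|>y]\le\rho/(e^y-1)$. For $0\le\theta\le1/2$ we have $\sinh(\theta y)\le2\theta\sinh(y/2)$, so
$$\mathbb E[e^{\theta W}]=1+\int_0^\infty\theta\sinh(\theta y)\Pr[|W|>y]\,dy\le1+2\theta^2\rho .$$
By independence,
$$\mathbb E\big[|P(z)|^\theta\big]\le\exp(2\theta^2k\rho).\tag{8}$$

We now damp $P$ away from $1$. Let $Q_m(z)=(1+z+\dots+z^{m-1})/m$, so that $|Q_m(z)|\le\min\{1,2/(m\rho)\}$. For the integers $b\ge0$ with $t8^b\le2k$, put $m_b=\lceil6k/(t8^b)\rceil$. Define
$$q=P\cdot\prod_bQ_{m_b}^{\,t4^b}.$$
Its degree is at most $k+\sum_b6k2^{-b}\le13k$. We bound $|q(z)|$ in two cases.

If $k\rho<t$, then (8) with $\theta=1/2$ gives $\Pr[|q(z)|>e^{2t}]\le e^{-t/2}$.

If $t8^b\le k\rho<t8^{b+1}$, then factor $b$ is present because $\rho\le2$, and $|Q_{m_b}(z)|\le1/3$. Applying (8) with $\theta=2^{-b}/32$ gives
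$$\Pr[|q(z)|>1]\le\Pr\big[|P(z)|>e^{t4^b}\big]\le\exp(16\theta^2t8^b-\theta t4^b)=\exp(-t2^b/64).$$

Among the $100k$-th roots of unity, at most $1+50y$ satisfy $k\rho<y$. So $|q|\le e^{2t}$ at all of these roots, except with probability
$$51te^{-t/2}+\sum_{b\ge0}401\,t8^be^{-t2^b/64}=O(e^{-t/100}).$$
Every point of the circle is within arc length $\pi/(100k)$ of such a root. Since $13\pi/100<1/2$, Bernstein's inequality shows that the maximum of $|q|$ on the circle is at most twice its maximum on the roots. ∎

**Lemma 4.3.** *For every integer $k\ge1$ and every $\sigma>0$, there is a linear sketch with $O(k)$ counters with the following property. Whenever $\|f^{(k)}\|_2^2\le k\sigma^2$, each estimate $\tilde f_i$ has mean $f_i$ and variance at most $\sigma^2/8$.*

*Proof.* Let $m=14k$. Give each item $j$ an independent uniform point $z_j$ of the unit circle and an independent random sign $s_j$. Put $v(z)=(1,z,\dots,z^{m-1})^{\mathsf T}$, and store
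$$T=\sum_js_jf_j\,v(z_j)v(z_j)^* .$$
This matrix is Hermitian and Toeplitz, so it is determined by $2m-1$ real linear functions of $f$. To query $i$, write $v=v(z_i)$ and $\eta=m\sigma$, and return $s_i\operatorname{Re}F(T)$, where
$$F(T)=\frac1{v^*(T+\iota\eta I)^{-1}v}.$$

We need two facts about $F$, valid for every Hermitian $T$. Let $y=(T+\iota\eta I)^{-1}v$. Then $v^*y=y^*Ty-\iota\eta\|y\|_2^2$, so $|v^*y|\ge\eta\|y\|_2^2>0$. Any vector $x$ with $x^*v=1$ satisfies
$$1=|x^*(T+\iota\eta I)y|\le\|(T-\iota\eta I)x\|_2\|y\|_2 .$$
Together these give the first fact:
$$|F(T)|\le\frac{\|(T-\iota\eta I)x\|_2^2}{\eta}=\frac{\|Tx\|_2^2}{\eta}+\eta\|x\|_2^2.\tag{9}$$
The second fact is that $F(T+avv^*)=F(T)+a$ for real $a$. It follows from $(T+avv^*+\iota\eta I)y=(1+a\,v^*y)v$.

Let $T'=T-s_if_ivv^*$. By the second fact, the error of our estimate is $s_i\operatorname{Re}F(T')$. It is symmetric, because $F(T')$ is independent of $s_i$.

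Let $\mathcal H$ be the positions of the $k$ largest entries, with $i$ removed, and fix a positive integer $t$. Apply Lemma 4.2 to the points $z_j/z_i$ for $j\in\mathcal H$. Condition on $z_i$ and on values of these points for which the lemma succeeds. Define $x\in\mathbb C^m$ by
$$x^*v(z)=q(z/z_i)\,Q_k(z/z_i),$$
which is possible because the right side has degree less than $m$. Then $x^*v=1$, and $x^*v(z_j)=0$ for $j\in\mathcal H$. By Parseval's identity, $\|x\|_2^2$ is the mean of $|x^*v(z)|^2$ on the circle, which is at most $4e^{4t}/k$.

The signs and the remaining points are independent of $x$, so
$$\mathbb E\big[\|T'x\|_2^2\big]=m\sum_{j\notin\mathcal H\cup\{i\}}f_j^2\,\mathbb E\big[|x^*v(z_j)|^2\big]\le mk\sigma^2\|x\|_2^2 .$$
By (9), the conditional expectation of $|F(T')|$ is at most $(k+m)\sigma\|x\|_2^2\le60e^{4t}\sigma$. Markov's inequality and Lemma 4.2 now give $\Pr[|F(T')|>e^{5t}\sigma]=O(e^{-t/100})$. Since $t$ was arbitrary, the error exceeds $a\sigma$ in magnitude with probability $O(a^{-1/500})$, for every $a\ge1$.

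The median of $3001$ independent copies has a symmetric error that exceeds $a\sigma$ with probability $O(a^{-3})$. It is therefore unbiased, with variance $O(\sigma^2)$. Averaging a constant number of independent medians reduces the variance to $\sigma^2/8$. ∎

### 4.2 Multiple blocks

**Lemma 4.4.** *Let $Y_1,\dots,Y_r$ be independent with mean $\theta$ and $\operatorname{Var}[Y_\ell]\le\rho_\ell^2/8$, where the $\rho_\ell>0$ are known. For each $\varepsilon>0$, there is an estimate computed from the $Y_\ell$ that misses $\theta$ by more than $\varepsilon$ with probability at most*
$$\exp\Big(\frac14-\frac14\sum_\ell\log(1+\varepsilon^2/\rho_\ell^2)\Big).$$

*Proof.* Let $a_\ell=\varepsilon^2/\rho_\ell^2$. Put each index with $a_\ell\ge1$ in a group of its own. Split the other indices greedily into groups of total weight in $[1,2)$, and discard a remainder of weight less than $1$. If no group is formed, the claimed bound exceeds $1$ and there is nothing to prove.

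For a group $G$, put $a_G=\sum_{\ell\in G}a_\ell$ and $Y_G=\sum_{\ell\in G}a_\ell Y_\ell/a_G$. Then $\operatorname{Var}[Y_G]\le\varepsilon^2/(8a_G)$. So $G$ *fails*, meaning $|Y_G-\theta|>\varepsilon$, with probability at most $1/(8a_G)$.

Return a weighted median of the $Y_G$, with weights $\log(8a_G)$. It misses by more than $\varepsilon$ only if the failing groups carry at least half of the weight. Apply Markov's inequality to the exponential of their total weight. This bounds the probability of a miss by
$$\prod_G\frac2{\sqrt{8a_G}}=\exp\Big(-\frac12\sum_G\log(2a_G)\Big).$$

Finally, every group satisfies $\sum_{\ell\in G}\log(1+a_\ell)\le2\log(2a_G)$. This is clear for singletons. For the other groups it follows from $a\le2\log(2a)$ on $[1,2]$. The discarded indices contribute less than $1$ to $\sum_\ell\log(1+a_\ell)$. ∎

*Proof of Theorem 4.1.* Let $k_1,\dots,k_r$ attain the minimum in (1), and put $\Lambda(\varepsilon)=\sum_\ell\log(1+\varepsilon^2/\sigma_{k_\ell}^2)$. For each $\ell$, store $80$ independent copies of the sketch of Lemma 4.3 with parameters $k_\ell$ and $\sigma_{k_\ell}$. This takes $O(\sum_\ell k_\ell)$ counters.

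For each integer $a\ge0$ with $2^a\le\log n$, define $\varepsilon_a$ by $\Lambda(\varepsilon_a)=2^a$. Then $80\Lambda(\varepsilon_a/2)\ge20\cdot2^a$. So Lemma 4.4 gives an estimate within $\varepsilon_a/2$ of $f_i$, except with probability $\exp(-2^{a+2})$. Let $I_a$ be the interval of radius $\varepsilon_a/2$ around this estimate, and obtain $\tilde f_i$ from Lemma 2.1.

Suppose $\delta(\varepsilon)<1$, and choose $a$ with $2^a\le\log(1/\delta(\varepsilon))<2^{a+1}$. By (1) we have $\Lambda(\varepsilon)\ge2^a$, so $\varepsilon\ge\varepsilon_a$. Hence $\Pr[|\tilde f_i-f_i|>\varepsilon]\le\exp(-2^{a+1})\le\delta(\varepsilon)$. ∎

## 5 Tight Bounds for the Tail Guarantee and for Zipfians

### 5.1 The tail guarantee

**Theorem 5.1.** *Let $n^{-1/2}\le\delta_1\le\dots\le\delta_{k_{\max}}\le\delta_0$, and put $S=\sum_k\log(1/\delta_k)$. There is a linear sketch with $O(S)$ counters, consisting of $O(\log(1/\delta_1))$ Count-Sketch rows, such that*
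$$\Pr\big[|\tilde f_i-f_i|>\|f^{(k)}\|_2/\sqrt k\big]\le\delta_k\qquad\text{for all }f\in\mathbb R^n,\ i\in[n],\ k\le k_{\max}.$$
*Every linear sketch with this property has $\Omega(\min\{S,\sqrt n\})$ counters.*

*Proof.* **Upper bound.** For each integer $a\ge0$ with $2^a\le\log(1/\delta_1)$, let $k_a$ be the largest $k$ with $\log(1/\delta_k)\ge2^a$. Store $4R_a$ rows of width $32k_a$, where $R_a=C2^a$ for a large integer constant $C$. The number of counters is $O(\sum_a2^ak_a)=O(S)$.

Let $I_a$ be the interval from the $R_a$-th smallest to the $R_a$-th largest estimate of these rows, and let $\varepsilon_a=\|f^{(k_a)}\|_2/\sqrt{k_a}$. Each estimate is at most $f_i$ with probability at least $1/2$, and at least $f_i$ with probability at least $1/2$. It misses $f_i$ by more than $\varepsilon_a$ with probability at most $1/16$. By Hoeffding's inequality, the $I_a$ satisfy the hypothesis of Lemma 2.1 when $C$ is large. We return the estimate of that lemma, which does not need to know the $\varepsilon_a$.

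Given $k$, choose $a$ with $2^a\le\log(1/\delta_k)<2^{a+1}$. Then $k\le k_a$, so $\varepsilon_a\le\|f^{(k)}\|_2/\sqrt k$. The failure probability is at most $\exp(-2^{a+1})\le\delta_k$.

**Lower bound.** Take $\tau_k=k^{-1/2}$, so that $\sigma_k=1/k$. On $\mathcal C(\tau)$ the sketch meets the target $\delta(\varepsilon)=\min\{\delta_k:1/k\le\varepsilon\}$, where an empty minimum is $1$. Any list that is feasible for (1) satisfies
$$S\le\sum_\ell\sum_{k\ge1}\log(1+k_\ell^2/k^2)\le\sum_\ell\int_0^\infty\log(1+k_\ell^2/y^2)\,dy=\pi\sum_\ell k_\ell .$$
Thus $\operatorname{cost}(\tau,\delta)\ge S/\pi$, and Theorem 3.1 applies. ∎

Count-Sketch with $B$ counters and $r$ rows gives the tail guarantee for $k=\Theta(B/r)$ with failure probability $e^{-\Theta(r)}$. Let $R$ lie between a large constant and $\min\{B,\frac12\log n\}$. Asking for all these guarantees with $r\le R$ amounts to taking $\delta_k=\exp(-\min\{R,B/k\})$ for $k\le B/\log(1/\delta_0)$, which gives $S=\Theta(B\log R)$. When this is $O(\sqrt n)$, no linear sketch does asymptotically better than storing a separate Count-Sketch for each power of two $r\le R$.

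### 5.2 Zipfians

**Theorem 5.2.** *Let $\alpha>1/2$, let $\delta$ be a target that is constant on $[1,\infty)$, and suppose that*
$$S=\sum_{j\ge1}\log\frac1{\delta(j^{-\alpha})}$$
*is finite. For a linear sketch to meet $\delta$ on all $\alpha$-Zipfian inputs, $O_\alpha(S)$ counters suffice and $\Omega_\alpha(\min\{S,\sqrt n\})$ are necessary.*

*Proof.* **Upper bound.** An $\alpha$-Zipfian $f$ satisfies $\|f^{(k)}\|_2/\sqrt k=O_\alpha(k^{-\alpha})$. Choose an integer $b=b(\alpha)$ such that this quantity is at most $(j+1)^{-\alpha}$ whenever $k=bj$. Apply Theorem 5.1 with $\delta_k=\delta(\lceil k/b\rceil^{-\alpha})$, for those $k$ where this is less than $1$. The size is $O(bS)$.

For $(j+1)^{-\alpha}\le\varepsilon\le j^{-\alpha}$, the error exceeds $\varepsilon$ with probability at most $\delta(j^{-\alpha})\le\delta(\varepsilon)$. The case $j=1$ also covers $\varepsilon>1$.

**Lower bound.** Take the profile with $\sigma_k=k^{-\alpha}$. Use the notation of Lemma 3.2, and assume $n\ge100K^2$ as before. Let $U$ be the least index with $\varepsilon_U\ge1$, so that $\varepsilon_U<2$.

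Consider a nonnegative $f\in\mathcal C(\tau)$ with $\|f\|_\infty\le3\varepsilon_U$. Its $2k$-th largest entry is at most $\sigma_k$, so its $j$-th largest entry is at most $6\cdot3^\alpha j^{-\alpha}$ for all $j$. Let $g_j=j^{-\alpha}$. The $j$-th largest entry of $f+g$ is at least $j^{-\alpha}$. It is at most the sum of the $\lceil j/2\rceil$-th largest entries of $f$ and $g$, and hence at most $C_\alpha j^{-\alpha}$. So $f+g$ is $\alpha$-Zipfian.

A decoder can add $Ag$ to $Af$ and subtract $g_i$ from its answer. Lemma 3.2 therefore applies with $p_u=\delta(\varepsilon_u)$. Take $w_u=c\,\varepsilon_u^{-1/\alpha}$. With $y_u=\varepsilon_uk^\alpha$, the left side of (2) equals
$$ck\sum_uy_u^{-1/\alpha}\log(1+y_u^2).$$
The $y_u$ form a geometric sequence of ratio $2$, and $0<1/\alpha<2$, so the sum is $O_\alpha(1)$. Thus (2) holds for a small $c=c(\alpha)$, and
$$\sum_u\varepsilon_u^{-1/\alpha}\log(1/p_u)=O_\alpha(B).$$

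By (7), the terms of $S$ with $j\ge K$ vanish. Every other $j$ has $j^{-\alpha}\in(\varepsilon_{u-1},\varepsilon_u]$ for some $1\le u\le U$. For a given $u$ there are at most $2^{1/\alpha}\varepsilon_u^{-1/\alpha}$ such $j$, and each contributes at most $\log(1/p_u)$. Hence $S=O_\alpha(B)$. ∎

### 5.3 One confidence level and the expected error

**Corollary 5.3.** *Let $\tau$ be a profile, $\varepsilon>0$ and $p\in[n^{-1/2},\delta_0]$. Put*
$$S=\min_{k\ge1}\ k\left\lceil\frac{\log(1/p)}{\log(1+\varepsilon^2/\sigma_k^2)}\right\rceil .$$
*For a linear sketch to have error at most $\varepsilon$ with probability $1-p$ on $\mathcal C(\tau)$, $O(S)$ counters suffice and $\Omega(\min\{S,\sqrt n\})$ are necessary.*

*Proof.* Use the target that equals $1$ below $\varepsilon$ and $p$ from $\varepsilon$ on. Repeating the best $k$ shows that its cost is at most $S$. Conversely, take any feasible list, and let $k$ be its member that minimizes $k/\log(1+\varepsilon^2/\sigma_k^2)$. The sum of the list is at least $k$, and at least $k\log(1/p)/\log(1+\varepsilon^2/\sigma_k^2)$. So it is at least $S/2$. Now apply Theorems 3.1 and 4.1. ∎

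**Corollary 5.4.** *There is a constant $C$ such that, for every profile, $B\ge C$ and $n\ge CB^2$, the best worst-case expected error of a $B$-counter linear sketch on $\mathcal C(\tau)$ lies between $\delta_0\sigma_{256B}$ and $\sigma_{\lfloor B/C\rfloor}$.*

*Proof.* The upper bound follows from Lemma 4.3. If the expected error were always at most $\delta_0\sigma_K$, Markov's inequality would allow $p_0=\delta_0$ in Lemma 3.2, contradicting (7). ∎

The sketch of Lemma 4.3 uses a constant number of hash functions. So the conclusion of [AIV19], that constantly many hash functions suffice for the best expected error, extends to every profile and to all linear sketches, up to a constant factor in space. In general, however, the rows cannot be those of the standard Count-Sketch.

**Remark 5.5.** For $\tau_k=2^{-k}$, the best expected error is $2^{-\Theta(B)}$ by Corollary 5.4. Count-Sketch with the median estimator has expected error at least $2^{-O(\sqrt B)}$, for every odd number $r$ of rows of width $w=B/r$.

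To see this, let $k=\lceil\sqrt B\rceil$, give $k$ items frequency $2^{-k}/\sqrt k$, and query an item of frequency zero. Let $\pi_0$ be the probability that a row is exact, and let $\nu\sim\mathrm{Bin}(k,1/w)$ count the collisions in that row. Then
$$\pi_0\le\mathbb E[(1+\nu)^{-1/2}]\le\sqrt{w/k}\qquad\text{and}\qquad1-\pi_0\ge\tfrac12(1-e^{-k/w}).$$
Using the first bound for $w\le k/2$ and the second otherwise gives $1-\pi_0^2\ge e^{-3w/k}$. Each row overestimates with probability $(1-\pi_0)/2$. By the binomial bound of Appendix A, a majority overestimates with probability at least $\frac14(1-\pi_0^2)^r\ge\frac14e^{-3B/k}$. The error is then at least $2^{-k}/\sqrt k$.

## A Standard facts

**Entropy.** Let $W$ be a random vector in $\mathbb R^d$ with a bounded density and finite variance. Let $X$ be independent of $W$, with finite variance. Then
$$h(X+W)-h(W)=I(X;X+W)\ge0\qquad\text{and}\qquad h(2W)=h(W)+d\log2 .$$
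If the variances of the coordinates of $W$ sum to at most $ds$, then $h(W)\le\frac d2\log(2\pi es)$.

**Superadditivity.** If $J_1,\dots,J_s$ are independent, then $I(J_1,\dots,J_s;V)\ge\sum_aI(J_a;V)$ for every $V$.

**Poisson identities.** If $\nu\sim\mathrm{Poisson}(\mu)$, then $\mathbb E[e^{\theta\nu}]=\exp(\mu(e^\theta-1))$. Also $\mathbb E[\nu g(\nu)]=\mu\,\mathbb E[g(\nu+1)]$ for every $g\ge0$.

**Bernstein's inequality for polynomials.** If $q$ has degree at most $d$, then $\max_{|z|=1}|q'(z)|\le d\max_{|z|=1}|q(z)|$.

**Hoeffding's inequality.** A sum of $r$ independent variables in $[0,1]$ exceeds its mean by at least $t$ with probability at most $e^{-2t^2/r}$. The same bound holds for the lower tail.

**A binomial lower bound.** For odd $r$ and $p\le1/2$,
$$\Pr[\mathrm{Bin}(r,p)>r/2]\ge\tfrac14\big(4p(1-p)\big)^r .$$
This is Le Cam's inequality $\sum_j\min\{P_j,Q_j\}\ge\frac12\big(\sum_j\sqrt{P_jQ_j}\big)^2$, applied to $P=\mathrm{Bin}(r,p)$ and $Q=\mathrm{Bin}(r,1-p)$.
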